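\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{Alg}{Algorithm}

\begin{document}
\title{Data Center Server Provision under Arbitrary Exogenous Traffic:\\
The Buffer Needed to Match a Clairvoyant Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies cost minimization in a data center whose $N$ servers pass asynchronously through active, idle and setup states, with random service amounts and setup times. For i.i.d.\ traffic, Wei and Neely obtained a time average cost within $\mathcal{O}(1/V)$ of optimal with queues of size $\mathcal{O}(V)$. Here the arrivals and rejection prices form an arbitrary finite-valued sequence that is independent of the servers' randomness. The benchmark is the best controller that knows this sequence in advance and has a buffer of size $b$. Let $k$ be the number of positive marginal prices of the data center, and suppose no server has two actions with the same mean duration and mean cost. We show that an online threshold algorithm, driven by one shared queue of size $k(b+V)+\mathcal{O}(1)$, exceeds the time average cost of the benchmark by at most $e^{-\Omega(V)}$ if setup times are bounded, and by $\mathcal{O}((\log V/V)^3)$ if they have four moments. The constants depend on neither the traffic nor $b$. The factor $k$ is optimal for every data center whose admission limit exceeds its total service rate: for fixed $\beta<k$ and large $b$, every online policy with buffer $\beta b$ has a gap of $\Omega(k-\beta)$ on some traffic. For i.i.d.\ traffic and setup times of finite variance, the algorithm also retains the $\mathcal{O}(1/V)$ guarantee.
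\end{abstract}

\section{Introduction}
\subsection{Overview}
Consider the slotted time data center model of Wei and Neely \cite{source}. A front end admits requests or rejects them at a price, and each of $N$ servers is at any time in one of three conditions:
\begin{itemize}
\item Active: it draws power and can process a random number of requests.
\item Idle: it sleeps, in a mode and for a duration that it chose when it went to sleep.
\item Setup: it is waking up, which takes a random time and cannot be interrupted.
\end{itemize}
The objective is a small time average of power and rejection costs together with a small backlog. Theorem 1 of \cite{source} assumes i.i.d.\ traffic and setup times with four moments. It shows that an online algorithm with queues of size $\mathcal{O}(V)$ comes within $\mathcal{O}(1/V)$ of the best stationary policy, with probability 1.

That theorem does not cover traffic with trends, cycles or long bursts, such as the trace used in the experiments of \cite{source}. On such traffic a stationary policy is also a weak benchmark. We compare instead with a controller that knows all future arrivals and prices and has a buffer of size $b$. How much buffer does an online controller need in order to do as well?

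There are two obstacles. First, the benchmark can wake servers ahead of a surge and save space for expensive requests. A quadratic Lyapunov function bounds this advantage only by a term of order $b/V$. Second, both controllers lose money through the randomness of their own servers, and the size of this loss depends on the traffic. A bound that is uniform in the traffic and much smaller than $1/V$ has to cancel one loss against the other, although the two systems choose different actions at different times.

\subsection{Related works}
The algorithm of \cite{source} is based on the drift-plus-penalty ratio method \cite{book}. Work in \cite{coupled} extends it to general weakly coupled renewal systems with an i.i.d.\ external process. It uses a shared multiplier and reaches a gap of $\mathcal{O}(\epsilon)$ in time $\mathcal{O}(1/\epsilon^2)$. The recent work \cite{adaptive} gives guarantees for a renewal system over any long block in which the tasks are i.i.d. For stationary systems without asynchronous frames, logarithmic backlog tradeoffs are known under additional conditions \cite{dropping,floating}, and lower bounds are studied in \cite{vineeth}.

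The closest results for arbitrary traffic are \cite{universal} and \cite{liang}. Neely \cite{universal} compares drift-plus-penalty with a policy that looks $T_0$ slots ahead and balances its traffic in each window of that length. The gap is $\mathcal{O}(T_0/V)$. Under a similar window condition, Liang and Modiano \cite{liang} obtain total regret and backlog $\mathcal{O}(T_0)$ by replaying the optimal actions of past windows, with one list of actions for each network event. They also introduce a benchmark with bounded peak backlog, of which ours is a variant. In both papers a decision lasts one slot, and its effect is determined by the observed event. Random frames are not covered, and the exact buffer ratio is not identified.

Right-sizing algorithms \cite{lin,albers} achieve constant competitive ratios in models with switching costs but without request queues or random setup times. Recent work on storage bounds the regret against a class of control policies \cite{asgari}, or against hindsight under random prices \cite{stars}.

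Several of our tools are borrowed. Giving the online algorithm more space than its benchmark, and analyzing the pair with a joint potential, goes back to Sleator and Tarjan \cite{sleator}; see \cite{kim} for packet buffers. Exponential Lyapunov functions are used for delay tradeoffs in \cite{dropping}. Coupling of renewal processes is classical \cite{lindvall}, and drawing outcomes from presampled stacks is standard for bandits \cite{bandits}.

\subsection{Contributions}
The marginal prices of a data center are its rejection prices and the prices at which some server changes its preferred action (Definition \ref{def:prices}). Let $k$ be the number of positive ones.

Our main result, Theorem \ref{thm:main}, holds for every traffic sequence that does not react to the servers' randomness, provided no server has two actions with equal mean length and mean cost. With buffer $k(b+V)+\mathcal{O}(1)$, a threshold algorithm matches every clairvoyant policy with buffer $b$ up to a gap that is independent of $b$. The gap is $\mathcal{O}((\log V/V)^3)$ under the moment assumption of \cite{source}, and exponentially small in $V$ for bounded setup times. The proof couples the two systems with a time lag. Noise that fails to cancel is paid for by slots in which the benchmark departs from the algorithm's action.

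Theorem \ref{thm:sharp} shows that $k$ cannot be lowered for any data center whose admission limit exceeds its total service rate. Theorem \ref{thm:iid} and Lemma \ref{lem:virtual} recover the $[\mathcal{O}(1/V),\mathcal{O}(V)]$ guarantee of \cite{source} for i.i.d.\ traffic and separate queues, with two moments in place of four. As in \cite{coupled}, our servers read one shared counter, whereas in \cite{source} each server reads its own queue.

\section{Problem formulation}
\subsection{Front-end admission}
In slot $t\in\{0,1,2,\ldots\}$, $\lambda(t)$ requests arrive. Rejecting one costs $c(t)\in\mathcal{C}$, where $\mathcal{C}\subset[0,\infty)$ is finite with largest element $c_{\max}>0$. At most $R$ requests can be admitted per slot. Every policy pays the same for arrivals in excess of $R$, so we take $\lambda(t)\in\{0,\ldots,R\}$. The front end admits $A(t)\in\{0,\ldots,\lambda(t)\}$ requests to a shared queue, as in Section V of \cite{source}. Separate queues are treated in Section \ref{sec:virtual}.

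If the servers offer total service $S(t)=\sum_nS_n(t)$, then
\begin{equation}\label{eq:queue}
Q(t+1)=\max\{Q(t)+A(t)-S(t),0\}=Q(t)+A(t)-S(t)+U(t),\qquad Q(0)=0,
\end{equation}
where $U(t)\in[0,S(t)]$ is the unused service.

\begin{assumption}\label{as:traffic}
The traffic $\{(\lambda(t),c(t))\}_{t\ge0}$ is an arbitrary fixed sequence, or a random sequence independent of the randomness of the servers.
\end{assumption}

\subsection{Server model}
Each server divides time into consecutive frames, starting at slot 0. At the start of a frame, server $n$ picks an action $a$ from a finite set. The action \emph{active} gives a frame consisting of one active slot. The action $(\alpha,I)$, with sleep mode $\alpha\in\mathcal{L}_n$ and $I\in\{1,\ldots,I_{\max}\}$, gives $I$ idle slots, then a random number $\tau_n(\alpha)$ of setup slots, then one active slot. Active, idle and setup slots have nonnegative costs $e_n$, $g_n(\alpha)$ and $W_n(\alpha)$.

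In the active slot, $S_n(t)$ is a random integer $\sigma\in[0,\mu_{\max}]$ with mean $\mu_n>0$. In other slots $S_n(t)=0$. The \emph{outcome} of a frame is the pair $(\ell,\sigma)$, where $\ell$ is its length.

\begin{assumption}\label{as:frames}
Given the past and the chosen actions, the frames that begin in a slot have independent outcomes, with laws depending only on $(n,a)$. Setup times have finite means.
\end{assumption}

\begin{assumption}\label{as:ties}
No two actions of the same server have both the same mean frame length and the same mean frame cost.
\end{assumption}

Assumptions \ref{as:traffic} and \ref{as:frames} hold throughout. Assumption \ref{as:ties} is used only where stated. It is automatic for a server with one sleep mode.

Define the cost rate and the service rate of an action by
\[
f_n(a)=\frac{\expect{\text{frame cost}}}{\expect{\ell}},\qquad r_n(a)=\frac{\mu_n}{\expect{\ell}}.
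\]
Put $G=R+N\mu_{\max}$, so that $|Q(t+1)-Q(t)|\le G$. For an integer $M\ge1$, let
\[
\rho(M)=\max_{n,a}\expect{\ell\,\ind{\ell>M}},\qquad
\kappa(M)=\max_{n,a}\expect{\min\{\ell,M\}^2}.
\]
Then $1\le\kappa(M)\le M^2$, and $\rho(M)\to0$ as $M\to\infty$.

\subsection{Performance objective}
A policy makes its slot $t$ decisions from private randomness, the outcomes of frames begun before $t$, and the traffic. An \emph{online} policy sees the traffic up to and including slot $t$. A \emph{clairvoyant} policy sees all of it, but does not know the outcomes of frames that it has not yet begun. A policy \emph{has buffer $b$} if $Q(t)\le b$ for all $t$.

Let $J(T)$ be the total rejection and server cost in slots $0,\ldots,T-1$. We seek an online policy with a small buffer whose time average cost is nearly as low as that of every clairvoyant policy with buffer $b$.

Unless stated otherwise, $C$ and $\gamma$ are positive constants that depend only on the data center, that is, on $N$, $R$, $\mathcal{C}$, and the costs and outcome laws of the actions. Their values may change between lines.

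\section{An online control algorithm}
\subsection{Intuition on the algorithm design}
If one unit of service were worth $p$, the front end would admit a request when $c(t)>p$, and server $n$ would use an action attaining
\[
\psi_n(p)=\min_a\{f_n(a)-p\,r_n(a)\}.
\]
The function $\psi_n$ is concave and piecewise linear, so these decisions change at finitely many prices.

\begin{definition}[Marginal prices]\label{def:prices}
Let $0=p_0<p_1<\cdots<p_k=c_{\max}$ list the number $0$, the elements of $\mathcal{C}$, and the points of $(0,c_{\max})$ at which some $\psi_n$ changes slope. Put $\Delta_j=p_j-p_{j-1}$. For $1\le j\le k$, fix an action $a_{n,j}$ that attains $\psi_n$ on all of $[p_{j-1},p_j]$.
\end{definition}

For a fixed sleep mode, $f_n-pr_n$ is monotone in $I$, so $\psi_n$ changes slope at most $2|\mathcal{L}_n|$ times. Identical servers contribute the same prices. Thus $k$ does not grow when servers of an existing type are added.

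The algorithm reserves one band of the buffer for each interval $[p_{j-1},p_j]$. While the backlog is in band $j$, its decisions are optimal for every price in that interval. The analysis is therefore free to choose the price. If the bands are wider than $b$, it can choose the price as a function of the difference between the backlogs of the algorithm and the benchmark.

\subsection{Thresholding algorithm on admission and service}
Fix integers $0=z_0<z_1<\cdots<z_k$ and put $z_{k+1}=\infty$. A backlog $q$ has \emph{level} $j$ if $z_{j-1}\le q<z_j$.

\begin{Alg}\label{alg}
In slot $t$, let $j$ be the level of $Q(t)$.
\begin{itemize}
\item The front end admits all arrivals if $j\le k$ and $c(t)\ge p_j$. Otherwise it rejects them all.
\item Each server $n$ that begins a frame takes the action $a_{n,\min\{j,k\}}$.
\item The queue is updated by \eqref{eq:queue}.
\end{itemize}
\end{Alg}

The algorithm needs the mean setup times and service amounts, and no information on future traffic.

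\begin{remark}
The choice $z_j=\lceil V_0p_j\rceil$ gives the drift-plus-penalty ratio rule with parameter $V_0$ on a shared queue, with the price $Q(t)/V_0$ capped at $c_{\max}$. Our analysis covers that rule, with buffer factor $c_{\max}/\min_j\Delta_j$. Equal spacing reduces the factor to $k$.
\end{remark}

\section{Performance Analysis}
In this section $b\ge0$, $V\ge1$ and $M\ge1$ are integers, and
\begin{equation}\label{eq:spacing}
z_j-z_{j-1}\ge b+V,\qquad 1\le j\le k.
\end{equation}
The number $M$ enters only the analysis. A frame is \emph{long} if $\ell>M$, and \emph{short} otherwise.

\subsection{Bounded request queue}
\begin{lemma}\label{lem:bounded}
Under Algorithm \ref{alg}, $Q(t)+A(t)\le z_k+R$ for all $t$.
\end{lemma}
\begin{IEEEproof}
This is clear if $Q(t)<z_k$. Otherwise $A(t)=0$ and $Q(t)\le Q(t-1)+A(t-1)$, so the claim follows by induction.
\end{IEEEproof}

\subsection{From frames to slots}
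Consider any policy. Let $a_n(t)$ be the action of the frame of server $n$ that contains slot $t$. Define
\[
r(t)=\sum_nr_n(a_n(t)),\qquad
F(t)=c(t)(\lambda(t)-A(t))+\sum_nf_n(a_n(t)).
\]
Let $\Lambda(T)$ be the total length of the long frames begun before $T$.

\begin{lemma}\label{lem:frames}
For any policy and any fixed traffic:
\begin{enumerate}
\item[(a)] $\expect{\Lambda(T)}\le CT\rho(M)$, and $\limsup_T\Lambda(T)/T\le C\rho(M)$ with probability 1.
\item[(b)] $\left|\expect{J(T)-\sum_{t<T}F(t)}\right|\le C(M+T\rho(M))$. With probability 1, both $J(T)-\sum_{t<T}F(t)$ and $\sum_{t<T}(S(t)-r(t))$ are $o(T)$.
\item[(c)] If a fixed sequence $P(t)\in[0,c_{\max}]$ changes value at most $K$ times before $T$, then
\[
\Big|\mathbb{E}\sum_{t<T}P(t)(S(t)-r(t))\Big|\le C\big((K+1)M+T\rho(M)\big).
\]
\end{enumerate}
\end{lemma}
The proof is in Appendix A.

It is convenient to record the noise of a short frame at the moment the frame begins. For an outcome $(\ell,\sigma)$ of action $a$ at server $n$, put
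\[
\zeta=(r_n(a)\ell-\sigma)\ind{\ell\le M}.
\]
The variable $r_n(a)\ell-\sigma$ has mean zero and absolute value at most $\mu_{\max}\ell$. Hence
\begin{equation}\label{eq:zeta}
|\zeta|\le\mu_{\max}\min\{\ell,M\},\qquad
|\expect{\zeta}|\le\mu_{\max}\rho(M),\qquad
\expect{\zeta^2}\le\mu_{\max}^2\kappa(M).
\end{equation}
Let $\nu_n(t)=r_n(a_n(t))-S_n(t)$. Its sum over a short frame is $\zeta$. Define $\hat Q(t)$ as $Q(t)$ plus the sum of $\nu_n(s)$ over all $n$ and all slots $s\ge t$ that lie in a short frame of server $n$ begun before $t$. By \eqref{eq:queue},
\begin{equation}\label{eq:qhat}
|\hat Q(t)-Q(t)|\le MG,\qquad
\hat Q(t+1)-\hat Q(t)=A(t)-r(t)+U(t)+Y(t)+Z(t).
\end{equation}
Here $Y(t)$ is the sum of $\nu_n(t)$ over the servers that are in a long frame, and $Z(t)$ is the sum of $\zeta$ over the frames that begin in slot $t$. Note that $|A(t)-r(t)+U(t)+Y(t)|\le2G$.

\subsection{Coupling with a clairvoyant policy}\label{sec:coupling}
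Fix the traffic and a clairvoyant policy $\pi$ with buffer $b$. Primed symbols refer to $\pi$, and unprimed symbols to Algorithm \ref{alg}.

A \emph{stack} of type $(n,a)$ is an i.i.d.\ sequence of outcomes of action $a$ at server $n$. Take a \emph{main} stack for each $(n,a)$ with $a\in\{a_{n,1},\ldots,a_{n,k}\}$, and a \emph{private} stack for every $(n,a)$. All stacks are independent. The algorithm's $i$-th frame of type $(n,a)$ receives the $i$-th entry of the main stack.

An entry is \emph{exposed} when either system first uses it. An entry of a main stack is \emph{pending} if it is exposed but the algorithm has not used it. The \emph{lead} of main stack $(n,a)$ at the start of slot $t$ is the total length of its pending entries, plus the number of slots until server $n$ of the algorithm next begins a frame. The latter number is zero if a frame begins at $t$.

Within a slot, $\pi$ draws before the algorithm. When $\pi$ begins a frame of type $(n,a)$, it draws as follows:
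\begin{itemize}
\item If main stack $(n,a)$ exists and has lead at most $M$, then $\pi$ takes its first unexposed entry. We say that $\pi$ \emph{shares}.
\item Otherwise $\pi$ takes the first unexposed entry of the private stack.
\end{itemize}
By this rule,
\begin{equation}\label{eq:pending}
\text{the pending entries of a stack, apart from the newest, have total length at most $M$.}
\end{equation}
An \emph{unshared draw} is a private draw by $\pi$, or the exposure of an entry by the algorithm itself. Let $\chi(t)$ be the indicator that slot $t$ has an unshared draw.

Let $\mathcal{G}_t$ be generated by the private randomness of $\pi$ and the entries exposed before slot $t$. The decisions of both systems in slot $t$, the set of stacks on which an entry is exposed in that slot, and $\chi(t)$ are all $\mathcal{G}_t$-measurable.

\begin{lemma}\label{lem:coupling}
(a) Given $\mathcal{G}_t$, the entries exposed in slot $t$ are independent and have the laws of their stacks. Each of the two systems has its correct law.

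(b) Let $t\ge3M$. Suppose that in both systems, all frames of server $n$ that meet $[t-3M,t]$ are short and have one common action $a$. Then server $n$ has no unshared draw in slot $t$.
\end{lemma}
\begin{IEEEproof}
(a) Whether prescribed initial segments of the stacks are exactly the entries exposed before $t$ is determined by those segments and the private randomness of $\pi$. Thus, given $\mathcal{G}_t$, the unexposed parts are independent stacks. This proves the first claim, and shows that the outcomes of $\pi$ obey Assumption \ref{as:frames}. The path of the algorithm is a function of the main stacks alone and is not affected by $\pi$.

(b) We first show that $\pi$ shares at server $n$ somewhere in $[t-3M,t]$. Suppose it does not. The algorithm begins a frame in $[t-3M,t-2M-1]$ and then uses the pending entries in order. By \eqref{eq:pending}, it has taken all of them by slot $t-M-1$. The frame of $\pi$ that contains $t$ begins at some $s\in(t-M,t]$. At that time nothing is pending and the algorithm's frame is short. So the lead is at most $M$ and $\pi$ shares, a contradiction.

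Now let $\hat t(s)$ be $s$ plus the lead of stack $(n,a)$ at slot $s$. In the window the algorithm uses only action $a$. Therefore $\hat t(s+1)-\hat t(s)$ is the length of the entry exposed on this stack in slot $s$, or zero if there is none. The algorithm exposes an entry in slot $s$ only if $\hat t(s)=s$ and $\pi$ does not share in that slot.

Suppose $\pi$ shares an entry of length $\ell$ in slot $s$. Then $\hat t(s+1)\ge s+\ell$, so the algorithm exposes nothing in the part of $[s,s+\ell-1]$ that lies in the window. If $s+\ell\le t$, the lead at $s+\ell$ equals the lead at $s$, and $\pi$ shares again. Induction over the frames of $\pi$ finishes the proof.
\end{IEEEproof}

\subsection{Key features of the thresholding algorithm}
Let $\eta\ge4/V$. Define a continuous nondecreasing \emph{price function} $\phi:\mathbb{R}\to[0,c_{\max}]$ as follows. For $1\le j\le k$ and $0\le s\le V/4$, set
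\begin{align*}
\phi(z_{j-1}+V/4+s)&=p_{j-1}+\frac{\Delta_j}{2}\,\frac{e^{\eta s}-1}{e^{\eta V/4}-1},\\
\phi(z_{j-1}+3V/4-s)&=p_j-\frac{\Delta_j}{2}\,\frac{e^{\eta s}-1}{e^{\eta V/4}-1}.
\end{align*}
On each remaining interval $\phi$ is constant. In particular $\phi=0$ on $(-\infty,V/4]$. Put
\[
\Phi(x)=\int_0^x\phi(y)\,dy\ge0,\qquad w(x)=\min_j|\phi(x)-p_j|,\qquad
\theta=c_{\max}e^{-\eta V/4},\qquad \bar w=w+\theta\le c_{\max}.
\]

\begin{lemma}\label{lem:price}
(a) If $\eta|y|\le2/3$, then $\bar w(x+y)\le2\bar w(x)$ and
\[
\Phi(x+y)\le\Phi(x)+\phi(x)y+\eta y^2\bar w(x).
\]
(b) Let $q\ge0$ and $q-b-V/4\le x\le q+V/4$, and put $P=\phi(x)$. At backlog $q$, the admission of Algorithm \ref{alg} minimizes $(P-c(t))A$ over $0\le A\le\lambda(t)$, and its action for server $n$ attains $\psi_n(P)$. If $w(x)>0$, then $x$ determines the level of $q$.

(c) Under Assumption \ref{as:ties} there is $\delta>0$, depending only on the data center, such that in (b) every other action $a$ satisfies $f_n(a)-Pr_n(a)\ge\psi_n(P)+\delta w(x)$.
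\end{lemma}
\begin{IEEEproof}
(a) On the $j$-th rising piece, $\phi'=\eta w+\eta\Delta_j/(2e^{\eta V/4}-2)$. This is at most $\eta\bar w$ because $e^{\eta V/4}\ge2$. Thus $|\bar w'|\le\phi'\le\eta\bar w$ almost everywhere, and $\bar w(x+y)\le e^{\eta|y|}\bar w(x)\le2\bar w(x)$. Integrating $\phi'\le2\eta\bar w(x)$ twice between $x$ and $x+y$ gives the second bound.

(b) Let $q$ have level $j$. If $j\ge2$, then \eqref{eq:spacing} gives $x\ge z_{j-2}+3V/4$. So $P\ge p_{j-1}$, which also holds for $j=1$. If $j\le k$, then $x\le z_j+V/4$ and $P\le p_j$. Hence $P\in[p_{j-1},p_j]$ for $j\le k$, and $P=p_k$ for $j=k+1$. This proves the claims on the action and the level. Since $c(t)$ is a marginal price, the algorithm admits only when $c(t)\ge P$ and rejects only when $c(t)\le P$.

(c) For $a\ne a_{n,j}$, the function $f_n(a)-pr_n(a)-\psi_n(p)$ is affine and nonnegative on $[p_{j-1},p_j]$. By Assumption \ref{as:ties} it is not identically zero. It is therefore at least a positive multiple of $\min\{p-p_{j-1},p_j-p\}$. Take the smallest multiple over the finitely many $(n,j,a)$.
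\end{IEEEproof}

For the comparison with $\pi$ we use Assumption \ref{as:ties} and the constants
\begin{equation}\label{eq:eta}
D=(2k+12)MG,\qquad
\gamma_0=\min\left\{\frac{\delta}{32G^2},\frac{1}{3(2k+12)G}\right\},\qquad
\eta=\frac{\gamma_0}{M\kappa(M)}.
\end{equation}
Until the end of Section \ref{sec:charge}, suppose $\eta V\ge4$. Then $\eta D\le1/3$ and $D\le V/4$.

Define
\[
X(t)=\hat Q(t)-\hat Q'(t)+\sum_{\text{entries pending at the start of slot }t}\zeta .
\]
A shared entry cancels in this expression, both when $\pi$ exposes it and when the algorithm uses it. So \eqref{eq:qhat} gives $X(0)=0$ and $X(t+1)=X(t)+\xi(t)+v(t)$, where
\[
v=(A-r+U+Y)-(A'-r'+U'+Y')
\]
and $\xi(t)$ is the sum of $\zeta$ over the algorithm's unshared draws in slot $t$, minus the same sum for $\pi$. We have $|\xi(t)|\le2MG$ and $|v(t)|\le4G$.

There are at most $kN$ main stacks. By \eqref{eq:zeta} and \eqref{eq:pending}, each contributes at most $2M\mu_{\max}$ in absolute value to $X(t)$. Together with \eqref{eq:qhat}, this gives
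\begin{equation}\label{eq:close}
|x-(Q(t)-Q'(t))|\le(2k+8)MG\quad\text{whenever }|x-X(t)|\le6MG.
\end{equation}
Since $0\le Q'(t)\le b$ and $D\le V/4$, every such $x$ satisfies
\begin{equation}\label{eq:range}
Q(s)-b-V/4\le x\le Q(s)+V/4\quad\text{for all slots }s\in[t-4M,t].
\end{equation}

Call slot $t$ \emph{regular} if it lies in no long frame of either system. Let $m(t)=1$ if $t$ is regular and $a_n(t)\ne a'_n(t)$ for some $n$, and let $m(t)=0$ otherwise. By the mean value theorem, there is a point $x_t$ between $X(t)+\xi(t)$ and $X(t+1)$ with
\[
\Phi(X(t+1))-\Phi(X(t)+\xi(t))=\phi(x_t)v(t).
\]
It satisfies $|x_t-X(t)|\le6MG$.

\begin{lemma}\label{lem:drift}
In every slot,
\begin{align}
F(t)-F'(t)+\phi(x_t)v(t)&\le-\delta w(x_t)m(t)+C\,\ind{t\text{ is not regular}},\label{eq:gain}\\
\expect{\Phi(X(t)+\xi(t))-\Phi(X(t))\mid\mathcal{G}_t}&\le\frac{\delta}{8M}\,\bar w(X(t))\chi(t)+C\rho(M).\label{eq:loss}
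\end{align}
\end{lemma}
\begin{IEEEproof}
The left side of \eqref{eq:gain} is bounded by a constant, so let $t$ be regular. Then $Y(t)=Y'(t)=0$. With $P=\phi(x_t)$, and omitting the argument $t$, the left side equals
\[
(P-c)(A-A')+\sum_n\big[f_n(a_n)-Pr_n(a_n)-f_n(a'_n)+Pr_n(a'_n)\big]+PU-PU'.
\]
The frames containing slot $t$ began in $(t-M,t]$. By \eqref{eq:range} and Lemma \ref{lem:price}(b),(c), the first term is nonpositive and the sum is at most $-\delta w(x_t)m(t)$. If $U(t)>0$, then $Q(t)\le G$, so \eqref{eq:close} gives $x_t\le D\le V/4$ and $P=0$. Thus $PU=0$, while $PU'\ge0$. This proves \eqref{eq:gain}.

If $\chi(t)=0$, then $\xi(t)=0$. Otherwise $\xi(t)$ has at most $2N$ terms, and Lemma \ref{lem:coupling}(a) and \eqref{eq:zeta} give
\[
|\expect{\xi(t)\mid\mathcal{G}_t}|\le2G\rho(M),\qquad
\expect{\xi(t)^2\mid\mathcal{G}_t}\le4G^2\kappa(M).
\]
Apply Lemma \ref{lem:price}(a) with $y=\xi(t)$, and note that $4G^2\kappa(M)\eta\le\delta/(8M)$.
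\end{IEEEproof}

\subsection{Bounded cost of unshared draws}\label{sec:charge}
The next lemma charges the loss in \eqref{eq:loss} to the gain in \eqref{eq:gain}.

\begin{lemma}\label{lem:charge}
On every sample path,
\[
\sum_{t<T}\bar w(X(t))\chi(t)\le8M\sum_{t<T}\bar w(x_t)m(t)+\theta T
+c_{\max}\big(3M+4\Lambda(T)+4\Lambda'(T)\big).
\]
\end{lemma}
\begin{IEEEproof}
Call $t$ \emph{good} if $t\ge3M$ and all slots of $[t-3M,t]$ are regular. A long frame of length $\ell$ spoils at most $\ell+3M\le4\ell$ slots. Since $\bar w\le c_{\max}$, the last term covers the slots that are not good. The term $\theta T$ covers the slots with $w(X(t))=0$.

Let $t$ be good, with $w(X(t))>0$ and $\chi(t)=1$. All frames of the algorithm that meet $[t-3M,t]$ began in $[t-4M,t]$. By \eqref{eq:range} and Lemma \ref{lem:price}(b), the level is constant on the latter interval. So each server of the algorithm uses a single action in $[t-3M,t]$. By Lemma \ref{lem:coupling}(b), there is then an $s\in[t-3M,t]$ with $m(s)=1$.

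Applying \eqref{eq:close} at $s$ and at $t$ gives
\[
|X(t)-x_s|\le2(2k+8)MG+6MG\le2D.
\]
Hence $\bar w(X(t))\le2\bar w(x_s)$ by Lemma \ref{lem:price}(a). Each $s$ arises from at most $3M+1\le4M$ values of $t$.
\end{IEEEproof}

\subsection{Near optimal time average cost}
\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:traffic}--\ref{as:ties} there are $C,\gamma>0$, depending only on the data center, with the following property. Let the thresholds satisfy \eqref{eq:spacing}, let $M\ge1$ be any integer, and put
\[
\varepsilon=\exp\left(-\frac{\gamma V}{M\kappa(M)}\right)+\rho(M).
\]
For every traffic sequence, the cost $J$ of Algorithm \ref{alg} and the cost $J'$ of any clairvoyant policy with buffer $b$ satisfy
\begin{equation}\label{eq:main}
\expect{J(T)}\le\expect{J'(T)}+CM+C\varepsilon T\qquad\text{for all }T.
\end{equation}
Under the coupling of Section \ref{sec:coupling}, with probability 1,
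\begin{equation}\label{eq:main-as}
\limsup_{T\to\infty}\frac{J(T)-J'(T)}{T}\le C\varepsilon.
\end{equation}
If setup times and service amounts are deterministic and $V\ge C$, then $\expect{J(T)}\le\expect{J'(T)}+C$ for all $T$.
\end{theorem}
Appendix B derives the theorem from Lemmas \ref{lem:drift} and \ref{lem:charge}.

\begin{corollary}\label{cor:rates}
Let Assumptions \ref{as:traffic}--\ref{as:ties} hold and take $z_j=j(b+V)$, so that Algorithm \ref{alg} has buffer $k(b+V)+R$. Suppose some clairvoyant policy with buffer $b$ has $\limsup_TJ'(T)/T\le\overline J$ with probability 1, for a constant $\overline J$. Then, with probability 1, as $V\to\infty$,
\[
\limsup_{T\to\infty}\frac{J(T)}{T}\le\overline J+
\begin{cases}
\mathcal{O}(e^{-\gamma V}),&\text{if setup times are bounded;}\\
\mathcal{O}(e^{-\gamma\sqrt V}),&\text{if they have a finite exponential moment;}\\
\mathcal{O}\big((\log V/V)^{q-1}\big),&\text{if they have a finite moment of order }q\ge2;\\
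o(1),&\text{if they have finite means.}
\end{cases}
\]
The error terms are uniform in the traffic and in $b$.
\end{corollary}
\begin{IEEEproof}
Condition on the traffic and use \eqref{eq:main-as}. In the first case let $M$ be the largest frame length. In the next two cases $\kappa(M)$ is at most a constant $\bar\kappa$. In the second take $M=\lceil\sqrt V\rceil$. In the third take $M=\lfloor\gamma V/(q\bar\kappa\log V)\rfloor$ and use $\rho(M)=\mathcal{O}(M^{1-q})$. In the last take $M=\lfloor V^{1/4}\rfloor$.
\end{IEEEproof}

Thus, with bounded setup times, a buffer of $kb+\mathcal{O}(\log(1/\epsilon))$ gives a gap of $\epsilon$. By \eqref{eq:main}, this gap is reached in expectation after $\mathcal{O}(1/\epsilon)$ slots.

We now return to i.i.d.\ traffic and the benchmark of \cite{source}. Define
\[
\Psi(p)=\expect{\min\{c(t),p\}\lambda(t)}+\sum_n\psi_n(p),\qquad
\Psi^*=\max_{0\le p\le c_{\max}}\Psi(p).
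\]

\begin{theorem}\label{thm:iid}
Let the traffic be i.i.d.\ and let the setup times have finite variance. Assumption \ref{as:ties} is not needed. Any policy with $Q(T)/T\to0$ has $\liminf_TJ(T)/T\ge\Psi^*$ with probability 1. Algorithm \ref{alg} with $z_j=jV$ satisfies, with probability 1,
\[
\limsup_{T\to\infty}J(T)/T\le\Psi^*+C/V.
\]
If $\Psi$ has a unique maximizer in $[0,c_{\max}]$, then $C/V$ can be replaced by $C(e^{-\gamma V/M}+\rho(M))$ for any $M$, where now $C$ and $\gamma$ also depend on the traffic distribution.
\end{theorem}
The proof is in Appendix C. The last statement parallels the logarithmic tradeoffs of \cite{dropping,floating}.

\section{Separate request queues via virtualization}\label{sec:virtual}
In Theorem 1 of \cite{source}, server $n$ has its own queue $Q_n(t)$, and a request is assigned to a queue on admission. Since $\max\{\sum_ny_n,0\}\le\sum_n\max\{y_n,0\}$, the shared backlog under the same decisions is at most $\sum_nQ_n(t)$, as observed in \cite{source}. So our benchmarks include all policies with separate queues and total backlog at most $b$.

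Algorithm \ref{alg} can also be run in that architecture. Keep $Q(t)$ as a counter updated by \eqref{eq:queue}, make all decisions from it, and send the admitted requests one at a time to a currently shortest queue. The cost is unchanged.

\begin{lemma}\label{lem:virtual}
If all queues start empty, then $Q_n(t)\le B$ for all $n$ and $t$, where $B=z_k+R$.
\end{lemma}
\begin{IEEEproof}
We prove this by induction, together with $\sum_n(B-Q_n(t))\ge B-Q(t)$. By Lemma \ref{lem:bounded}, the free space in slot $t$ is at least $A(t)$. So the admitted requests are placed without any queue exceeding $B$. If some queue is empty after service, the free space is at least $B$. Otherwise no service was wasted, and the free space is at least $B-Q(t)-A(t)+S(t)\ge B-Q(t+1)$.
\end{IEEEproof}

\section{Optimality of the buffer factor}
For a given traffic sequence, let $J_b^*(T)$ be the infimum of the expected cost up to time $T$ over clairvoyant policies with buffer $b$. The best gap that an online policy with buffer $B$ can guarantee is
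\[
\Gamma(B,b)=\inf_{\text{online, buffer }B}\ \limsup_{T\to\infty}\ \sup_{\text{traffic}}\ \frac{\expect{J(T)}-J_b^*(T)}{T},
\]
where the traffic ranges over all sequences in $\{0,\ldots,R\}\times\mathcal{C}$.

\begin{theorem}\label{thm:sharp}
Fix $\beta>0$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{as:ties},
\[
\limsup_{b\to\infty}\Gamma(\beta b,b)\le\frac{c_{\max}R}{k}\max\{k-\beta,0\},
\]
and Algorithm \ref{alg} with equally spaced thresholds meets this bound.
\item[(b)] If $R>\sum_n\mu_n$, there is $\gamma>0$, depending only on the data center, such that for $\beta<k$,
\[
\liminf_{b\to\infty}\Gamma(\beta b,b)\ge\gamma(k-\beta).
\]
\end{enumerate}
\end{theorem}

Under both hypotheses, the gap vanishes in the limit exactly when $\beta\ge k$, and it has order $k-\beta$ below that value. The traffic in (b) makes the value of service perform a random walk on $p_0,\ldots,p_k$ that is a martingale away from the two ends. A clairvoyant policy profits from every downward step. An online policy can profit on average only from the step out of $p_k$, which carries a fraction $1/k$ of the total downward movement. Appendix D gives the details.

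\section{Conclusions}
For the data center model of \cite{source}, with no tied actions, a threshold algorithm on a shared queue nearly matches a clairvoyant controller on all exogenous traffic when it has $k$ times the buffer plus a margin. The gap decays exponentially in the margin for bounded setup times. No smaller factor suffices when the admission limit exceeds the total service rate. The constants depend on $N$, $I_{\max}$ and the other server parameters, and we have not optimized them. We also do not claim that the rates in Corollary \ref{cor:rates} are best possible.

\section*{Appendix A--- Proof of Lemma \ref{lem:frames}}
The statements concern only the law of one controlled system. We may therefore generate its outcomes from independent stacks, one for each $(n,a)$. Frames begun before $T$ use at most the first $T$ entries of each stack. So $\Lambda(T)$ is at most the sum of $\ell\,\ind{\ell>M}$ over those entries. Taking expectations, or using the strong law of large numbers, gives (a).

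For (b), consider for each frame the quantities $(\text{frame cost})-f_n(a)\ell$ and $\sigma-r_n(a)\ell$. Each has mean zero given the past and the action. Its sum over the frames begun before $T$ therefore has mean zero. This sum is also $o(T)$ with probability 1, because it consists of partial sums, with at most $T$ terms each, of finitely many centered i.i.d.\ sequences. Removing the slots from $T$ onward affects at most $N$ frames, and changes the sum by at most $C(M+\Lambda(T))$. Part (a) now gives the bound in expectation. It also shows that both time averages in (b) have limit points of absolute value at most $C\rho(M)$. Let $M\to\infty$.

For (c), weight $\sigma-r_n(a)\ell$ by the value of $P$ in the first slot of the frame. The sum over frames begun before $T$ again has mean zero. It differs from $\sum_{t<T}P(t)(S(t)-r(t))$ only through frames that straddle $T$ or a change of $P$. These have total length at most $N(K+1)M+\Lambda(T)$, and each of their slots contributes at most $c_{\max}\mu_{\max}$ to the difference. \hfill$\blacksquare$

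\section*{Appendix B--- Proof of Theorem \ref{thm:main}}
Take $\eta$ from \eqref{eq:eta} and $\gamma=\gamma_0/4$. If $\eta V<4$, then $\varepsilon\ge e^{-1}$, and \eqref{eq:main} and \eqref{eq:main-as} hold because the cost per slot is bounded. Assume $\eta V\ge4$, and note that $\theta+\rho(M)\le C\varepsilon$.

Let $\mathcal{M}(T)$ be the sum over $t<T$ of $\Phi(X(t)+\xi(t))-\Phi(X(t))$ minus its conditional expectation given $\mathcal{G}_t$. This is a martingale with increments bounded by $4MGc_{\max}$. Write $\bar\Lambda=\Lambda(T)+\Lambda'(T)$, which bounds the number of slots before $T$ that are not regular. Adding \eqref{eq:gain} and \eqref{eq:loss} over $t<T$ gives
\begin{align*}
\sum_{t<T}(F(t)-F'(t))+\Phi(X(T))-\Phi(X(0))
\le{}&\mathcal{M}(T)-\delta\sum_{t<T}w(x_t)m(t)\\
&+\frac{\delta}{8M}\sum_{t<T}\bar w(X(t))\chi(t)+C\bar\Lambda+CT\rho(M).
\end{align*}
Apply Lemma \ref{lem:charge} and use $\bar w=w+\theta$. The terms containing $w(x_t)m(t)$ cancel. Since $\Phi(X(T))\ge0=\Phi(X(0))$,
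\[
\sum_{t<T}(F(t)-F'(t))\le\mathcal{M}(T)+C\big(M+\bar\Lambda+\varepsilon T\big).
\]
By Lemma \ref{lem:coupling}(a), Lemma \ref{lem:frames} applies to both systems. Taking expectations gives \eqref{eq:main}. The Azuma--Hoeffding inequality and the Borel--Cantelli lemma give $\mathcal{M}(T)/T\to0$ with probability 1, and \eqref{eq:main-as} follows.

In the deterministic case let $M$ be the largest frame length, and let $V\ge4/\eta$. Then every $\zeta$ is zero, $\rho(M)=0$, and all slots are regular. Summing \eqref{eq:gain} alone gives $\sum_{t<T}(F(t)-F'(t))\le0$. Lemma \ref{lem:frames}(b) completes the proof. \hfill$\blacksquare$

\section*{Appendix C--- Proof of Theorem \ref{thm:iid}}
For any decisions and any $p\ge0$,
\begin{equation}\label{eq:dual}
F(t)+p\,(A(t)-r(t))\ge\min\{c(t),p\}\lambda(t)+\sum_n\psi_n(p).
\end{equation}
Equality holds when $A(t)$ minimizes $(p-c(t))A$ and every $a_n(t)$ attains $\psi_n(p)$. Average \eqref{eq:dual} over time, with $p$ a maximizer of $\Psi$. Since $\sum_{t<T}(A(t)-S(t))\le Q(T)$, Lemma \ref{lem:frames}(b) and the strong law give the lower bound.

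For the upper bounds, use the price function with $b=0$ and any $\eta$ and $M$ such that
\[
4/V\le\eta\le1/(6MG).
\]
Let $\mathcal{F}_t$ be generated by the traffic before $t$ and the outcomes of frames begun before $t$. Then $P(t)=\phi(\hat Q(t))$ is $\mathcal{F}_t$-measurable.

Suppose slot $t$ lies in no long frame. Then $Y(t)=0$, and $|\hat Q(t)-Q(s)|\le2MG\le V/4$ for all slots $s\in(t-M,t]$. By Lemma \ref{lem:price}(b), equality holds in \eqref{eq:dual} with $p=P(t)$. Moreover $U(t)>0$ implies $\hat Q(t)\le2MG$, so $P(t)U(t)=0$.

In every slot, the right side of \eqref{eq:dual} at $p=P(t)$ has conditional mean $\Psi(P(t))$ given $\mathcal{F}_t$. By \eqref{eq:zeta} and \eqref{eq:qhat}, the increment of $\hat Q$ has absolute value at most $3MG$, and $|\expect{Z(t)\mid\mathcal{F}_t}|\le G\rho(M)$. Because the variances are finite, the conditional second moment of the increment is at most a constant $C_1$ that does not depend on $M$. Lemma \ref{lem:price}(a) now gives
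\[
F(t)+\Phi(\hat Q(t+1))-\Phi(\hat Q(t))\le\Psi(P(t))+C_1\eta\,\bar w(\hat Q(t))+C\rho(M)+C\,\ind{t\text{ is in a long frame}}+d_t,
\]
where $d_t$ is a bounded martingale difference sequence. Averaging and using Lemma \ref{lem:frames}, we get, with probability 1,
\begin{equation}\label{eq:iid}
\limsup_{T\to\infty}J(T)/T\le\sup_x\{\Psi(\phi(x))+C_1\eta\,\bar w(x)\}+C\rho(M).
\end{equation}

For $V\ge24G$, take $\eta=4/V$ and $M=\lfloor V/(24G)\rfloor$. Since $\bar w\le c_{\max}$ and $\rho(M)\le C/M$, the right side is at most $\Psi^*+C/V$. For smaller $V$ the claim is trivial.

Finally, suppose the maximizer $p^*$ is unique. The concave function $\Psi$ is affine between consecutive marginal prices. So $p^*$ is a marginal price, and $\Psi(p)\le\Psi^*-\delta'|p-p^*|$ on $[0,c_{\max}]$ for some $\delta'>0$. Thus $\Psi(\phi(x))\le\Psi^*-\delta'w(x)$. Take $\eta=\min\{\delta'/C_1,1/(6G)\}/M$. If $\eta V\ge4$, the supremum in \eqref{eq:iid} is at most $\Psi^*+\delta'\theta$, which gives the claim with $\gamma=M\eta/4$. If $\eta V<4$, the claim is trivial. \hfill$\blacksquare$

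\section*{Appendix D--- Proof of Theorem \ref{thm:sharp}}
\emph{Part (a).} Let $h=\lfloor(\beta b-R)/k\rfloor$, $z_j=jh$, $V=\lceil\sqrt b\rceil$ and $b_1=h-V$. For large $b$ the algorithm has buffer $\beta b$. By Theorem \ref{thm:main} with $M=\lfloor V^{1/4}\rfloor$, its gap to clairvoyant policies with buffer $b_1$ tends to zero as $b\to\infty$. If $\beta>k$, then $b_1\ge b$ for large $b$, and we are done.

Otherwise put $x=(b_1-1)/b$, which lies in $(0,1)$ for large $b$ and tends to $\beta/k$. Given a clairvoyant policy with buffer $b$, keep its server actions and reduce its cumulative admissions to $\lfloor x\sum_{s<t}A'(s)\rfloor$. Over any interval, the new admissions minus the service are at most $x\sum(A'-S')+1$. A backlog is the largest net input over the intervals ending at the current time, so the new policy has buffer $xb+1=b_1$. Its extra cost up to time $T$ is at most $c_{\max}((1-x)RT+1)$. This proves (a).

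\emph{Part (b).} We construct random traffic on which every online policy is worse on average than one clairvoyant policy. Below, $o(1)$ denotes a quantity that tends to zero as $b\to\infty$, uniformly in the horizon and the online policy.

\emph{1) Traffic regimes.} Let $s_j=\sum_nr_n(a_{n,j})$. The concave function $\sum_n\psi_n$ has slope $-s_j$ on $(p_{j-1},p_j)$, so $0<s_1\le\cdots\le s_k<R$. If $j\ge1$ and $p_j\notin\mathcal{C}$, then $j<k$ and $s_j<s_{j+1}$. Fix $u>0$ that is at most $s_1$, at most $R-s_k$, and at most $(s_{j+1}-s_j)/2$ for each such $j$.

In \emph{regime} $j\in\{0,\ldots,k\}$ the rejection price is constant, and the arrivals are i.i.d.\ in $\{0,R\}$. Each regime comes with control rules whose long run admission rate minus service rate is $+u$ (the \emph{up rule}) or $-u$ (the \emph{down rule}).
\begin{itemize}
\item For $j=0$, the price is $c_{\max}$ and the arrival rate is $s_1-u$. The down rule admits everything and uses the actions $a_{n,1}$. No up rule is needed.
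\item For $j\ge1$ with $p_j\in\mathcal{C}$, the price is $p_j$ and the arrival rate is $s_j+u$. Both rules use $a_{n,j}$. The up rule admits everything. The down rule admits each batch independently with probability $(s_j-u)/(s_j+u)$.
\item For the other $j$, the price is $c_{\max}$ and the arrival rate is $(s_j+s_{j+1})/2$. Both rules admit everything. In each frame, server $n$ independently chooses $a_{n,j+1}$ with some probability and $a_{n,j}$ otherwise. The total service rate varies continuously from $s_j$ to $s_{j+1}$ with this probability, so both rules exist.
\end{itemize}
In regime $j$, these rules give equality in \eqref{eq:dual} with $p=p_j$.

Put $L=\lfloor(b-G)/(2u)\rfloor$ and $b_0=2uL$. Divide time into phases of $2L$ slots. Phase $i$ has regime $j_i$, where $\{j_i\}$ is the stationary Markov chain with
\[
\Pr[j_i=j-1,\,j_{i+1}=j]=\Pr[j_i=j,\,j_{i+1}=j-1]=\frac{\omega}{\Delta_j},\qquad
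\omega=\Big(2\sum_{j=1}^k\frac1{\Delta_j}\Big)^{-1}.
\]
Write $P_i=p_{j_i}$, and let $P(t)=P_i$ during phase $i$. Given $j_i$, the mean of $P_{i+1}-P_i$ is $\Delta_1$ if $j_i=0$, is $-\Delta_k$ if $j_i=k$, and is zero otherwise. Also $\Pr[j_i=k]=\omega/\Delta_k$.

Let $\overline\Psi$ be the mean of the right side of \eqref{eq:dual} at $p=P(t)$. It does not depend on $t$. Take the horizon $T=2LK$. For any numbers $y_i$, summation by parts gives
\begin{equation}\label{eq:parts}
-\sum_{i<K}P_i(y_{i+1}-y_i)=\sum_{i<K}(P_{i+1}-P_i)y_{i+1}+P_0y_0-P_Ky_K.
\end{equation}

\emph{2) Cost of an online policy.} Let the policy have buffer $B=\beta b$, and put $y_i=Q(2Li)$. Apply Lemma \ref{lem:frames}(b),(c) with $M=\lceil\sqrt L\rceil$, conditionally on the regimes and the traffic. The errors are $o(1)T$. With \eqref{eq:dual} and $A(t)-S(t)\le Q(t+1)-Q(t)$, this gives
\[
\expect{J(T)}\ge T\overline\Psi-\mathbb{E}\sum_{i<K}P_i(y_{i+1}-y_i)-o(1)T.
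\]
Because the policy is online, $y_{i+1}\in[0,B]$ is independent of $j_{i+1}$ given $j_i$. Therefore
\[
\expect{(P_{i+1}-P_i)y_{i+1}}\ge-\Delta_kB\Pr[j_i=k]=-\omega B.
\]
By \eqref{eq:parts},
\begin{equation}\label{eq:online}
\expect{J(T)}\ge T\overline\Psi-K\omega B-c_{\max}B-o(1)T.
\end{equation}

\emph{3) A clairvoyant policy.} We let this policy know the regimes. For each realization of the regimes and the traffic, it is then a valid clairvoyant policy for that traffic.

Set targets $q_{i+1}=b_0$ if $j_{i+1}<j_i$, and $q_{i+1}=0$ otherwise. Set $q_0=b_0$. In the two halves of phase $i$, use the rules
\[
\text{(up, up)},\quad\text{(down, down)},\quad\text{(up, down)},\quad\text{(down, up)}
\]
when $(q_i,q_{i+1})$ equals $(0,b_0)$, $(b_0,0)$, $(0,0)$, $(b_0,b_0)$, respectively. In regime 0 only (down, down) occurs. The path $q(t)$ that starts at $q_0$ and has slope $\pm u$ according to the rule stays in $[0,b_0]$ and has $q(2Li)=q_i$. If the rule prescribes the admission $\tilde A(t)$, the policy admits $A'(t)=\min\{\tilde A(t),b-Q'(t)\}$. It thus has buffer $b$.

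Call a slot \emph{transient} if some server is still in a frame begun in an earlier half phase. There are at most $2KNM+\Lambda'(T)$ such slots, which is $o(1)T$ in expectation. Let
\[
d(t)=\tilde A(t)-S'(t)-(q(t+1)-q(t)).
\]
For a half phase $H$, let $D_H$ be the largest absolute value of a sum of $d(t)$ over a subinterval of $H$.

Given the regimes, the variables $\tilde A(t)$ are i.i.d.\ in $H$, and each server follows a renewal reward process from its first frame start in $H$. By the strong law, the largest deviation of such a process from its linear trend over $L$ slots is $o(L)$ with probability 1. It is at most $CL$, so its mean is also $o(L)$. There are finitely many rules, and each transient slot adds at most a constant to $D_H$. Hence
\begin{equation}\label{eq:noise}
\mathbb{E}\sum_HD_H\le o(1)T.
\end{equation}

Next we bound the overflow $\sum_{t<T}(\tilde A(t)-A'(t))$. Cut $[0,T)$ into pieces, starting a new piece at every slot with $Q'=0$. Consider a piece that starts at $s$ and has its last overflow in slot $t$. Then $Q'(t+1)\ge b-G\ge b_0>0$, and no service is unused in $[s,t]$. The overflow in the piece equals
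\[
\sum_{t'=s}^t(\tilde A(t')-S'(t'))-Q'(t+1)\le\sum_{t'=s}^td(t'),
\]
because $q(t+1)-q(s)\le b_0$. These intervals $[s,t]$ are disjoint and have at least $b_0/R=2uL/R$ slots each. So a half phase meets at most $R/(2u)+2$ of them, and the total overflow is at most $C\sum_HD_H$.

Outside the transient slots, equality would hold in \eqref{eq:dual} at $p=P(t)$ if $\tilde A(t)$ requests were admitted. Each overflow request adds at most $c_{\max}$ to the cost. Lemma \ref{lem:frames}(b),(c) and \eqref{eq:noise} therefore give
\[
\expect{J'(T)}\le T\overline\Psi-\mathbb{E}\sum_{t<T}P(t)(\tilde A(t)-S'(t))+o(1)T
\le T\overline\Psi-\mathbb{E}\sum_{i<K}P_i(q_{i+1}-q_i)+o(1)T.
\]
By the choice of targets,
\[
\expect{(P_{i+1}-P_i)q_{i+1}}=-b_0\sum_{j=1}^k\Delta_j\frac{\omega}{\Delta_j}=-k\omega b_0.
\]
So \eqref{eq:parts} yields
\begin{equation}\label{eq:offline}
\expect{J'(T)}\le T\overline\Psi-Kk\omega b_0+c_{\max}b_0+o(1)T.
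\end{equation}

\emph{4) Comparison.} The supremum over traffic of $\expect{J(T)}-J_b^*(T)$ is at least its average over the random traffic, and hence at least the difference of the left sides of \eqref{eq:online} and \eqref{eq:offline}. Divide by $T=Kb_0/u$ and let $K\to\infty$ to get
\[
\Gamma(\beta b,b)\ge\omega u\left(k-\frac{\beta b}{b_0}\right)-o(1).
\]
Since $b_0/b\to1$, part (b) holds with $\gamma=\omega u$. \hfill$\blacksquare$

\end{document}
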